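# How Much Data Must a Contributor Submit? Optimal Core Sets for Shapley Value Data Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Watson, Andreeva, Yang and Sarkar observed that marginal gains in empirical risk minimization shrink with coalition size. They suggested that Shapley values can therefore be computed from a core set of polylogarithmic size, so that contributors disclose little of their data. We determine how small such core sets can be. Suppose that two or more contributors hold $w$ points each, and each submits $s\ge\ln^2 w$ points of its own choice. For linear classifiers in $\mathbb R^d$, we prove that the smallest achievable total error in the Shapley values is
$$\tfrac12\ln_+\frac{w}{s^{1+1/d}}\pm O(\ln\ln w),$$
whatever the number of contributors. Thus $w^{d/(d+1)}$ points per contributor are necessary and sufficient for vanishing error, up to logarithmic factors. The upper bound holds for all semialgebraic classifiers of bounded complexity in $\mathbb R^d$. Random samples have optimal error about $\frac12\ln(w/s)$ and so need nearly linear size. For $d\geq 2$, so does any core set that must be accurate for every individual point.

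## 1 Introduction

When many parties supply the data for a model, each will want to know what its share is worth. The Shapley value [17] is a standard answer to this question [7, 12]. But the value of one point depends on all the others, so computing it appears to require every party to hand over its data before a price is known.

Watson et al. [21] proposed a way around this. They showed that in empirical risk minimization (ERM), a point changes the utility of a coalition of size $k$ by at most $1/k$. Their Layered Shapley Algorithm samples mostly small coalitions and reads $\mathrm{polylog}(n)$ of the $n$ points. They suggest saving these points as a *core set* for later queries, so that a contributor submits only a small part of its data.

Their polylogarithmic bound is for a fixed additive error $\alpha$. However, the same diminishing returns property makes every Shapley value $O(\ln n/n)$, so for fixed $\alpha$ the answer zero is eventually accurate too. At the scale $\alpha\approx\ln n/n$ of the values themselves, their bound on the probability that a point is read exceeds one. This leaves open how much data is needed for an informative valuation.

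**Our contributions.** We answer this question for the ERM game of [21, Observation 3.1]. There are $J$ contributors with $w$ points each, and each submits $s$ points. Errors are summed over all $n=Jw$ Shapley values. On this scale, paying every point a suitable equal amount has error at most $\frac12\ln n+O(1)$.

We first show that the average marginal gains in a layer can be read off from any classifier that nearly minimizes the empirical risk on coalitions from that layer (Subsection 3.1). This leads to the *Halving Shapley Algorithm* (Subsection 3.2). Its error tends to zero once $s\gg(w\ln w)^{d/(d+1)}$, where $d$ is the number of features.

Our main result is a matching lower bound for linear classifiers (Subsection 3.3). It holds however the points are selected, weighted and processed, and it matches the algorithm in both the exponent and the leading constant. In particular, with two contributors and core sets of polylogarithmic size, the worst-case error is $(\frac12-o(1))\ln n$. To first order, this is no better than equal payments.

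Subsection 3.4 settles three neighbouring questions. Table 1 summarizes the results. Related work is discussed in Section 4, and the proofs are in the appendix.

| Core set | Error measure | Optimal error |
|---|---|---|
| Chosen by each of $J\ge2$ contributors | Total | $\frac12\ln_+(w/s^{1+1/d})$ |
| Sampled independently of the data | Total | $\frac12\ln(w/s)$ |
| Chosen by each of $J\ge2$ contributors, $d\ge2$ | $n\,\times$ worst point | $\frac12\ln(w/s)$ |
| Chosen by a single holder of all the data | Total | $o(1)$ with $s=\mathrm{polylog}(n)$ |

*Table 1: Results for linear classifiers in $\mathbb R^d$. The first three rows hold for $\ln^2w\le s\le w$, up to an additive $O(\ln\ln w)$.*

## 2 Preliminaries

### 2.1 The Shapley value

The data consists of labelled points $z_i=(x_i,y_i)$, with $y_i\in\{\pm1\}$ and $i\in N=\{1,\dots,n\}$. Repeated points are allowed. Fix a class $\mathcal H$ of classifiers with finite VC dimension, and let $\ell_h(x,y)=\mathbf 1[h(x)\ne y]$. For a coalition $C\subseteq N$, put
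$$e_C(h)=\sum_{i\in C}\ell_h(z_i),\qquad e(C)=\min_{h\in\mathcal H}e_C(h),\qquad L(C)=\frac{e(C)}{|C|},$$
with $L(\emptyset)=0$. As in [21], the utility is $v(C)=-L(C)$.

Let $\Delta_i(C)=e(C\cup\{i\})-e(C\setminus\{i\})$. This is $1$ if every minimizer on $C\setminus\{i\}$ misclassifies $z_i$, and $0$ otherwise. For $i\notin C$, the marginal gain is
$$v_i(C)=v(C\cup\{i\})-v(C)=\frac{L(C)-\Delta_i(C)}{|C|+1}.\tag{1}$$

The Shapley value $\varphi_i$ is the mean of $v_i(C)$ when $|C|$ is uniform in $\{0,\dots,n-1\}$ and $C\subseteq N\setminus\{i\}$ is uniform given its size. We index layers by a sampling rate instead of a size. Let $C_p$ contain each index independently with probability $p$. Owen's formula [16] states that
$$\varphi_i=\int_0^1\phi_i(p)\,dp,\qquad \phi_i(p)=\mathbb E\,v_i(C_p\setminus\{i\}).$$

### 2.2 Core set schemes

The data is divided among $J$ contributors, with $w\ge16$ points each.

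**Definition 2.1 (Core set scheme).** In a scheme of size $s$, each contributor sees its own data and submits a list of its points, of expected length at most $s$. Each entry may carry a tag in $\{1,\dots,w^3\}$, such as a weight or an index. A query $(i,z_i)$ is answered with an estimate $\hat\varphi_i$ computed from that query and the $J$ submissions. All parties may use private and shared randomness. The *error* of the scheme is the supremum over datasets of $\mathbb E\sum_{i}|\hat\varphi_i-\varphi_i|$.

An answer does not depend on other queries. Owners can therefore evaluate their points locally from the submissions, without disclosing anything more.

### 2.3 Matchings with few crossings

**Definition 2.2 (Crossing dimension).** The class $\mathcal H$ has crossing dimension $d\ge1$, with constant $A$, if any $u$ unlabelled points admit a matching of $\lfloor u/2\rfloor$ pairs such that each $h\in\mathcal H$ separates at most $Au^{1-1/d}$ pairs.

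Such a class has bounded VC dimension, since a shattered set of size $u$ satisfies $\lfloor u/2\rfloor\le Au^{1-1/d}$.

**Theorem 2.3 ([4, 8]; see [14, Chapter 5]).** Let $d>1$. Suppose that any $m$ members of $\mathcal H$ divide the domain into $O(m^d)$ classes of identically labelled points. Then $\mathcal H$ has crossing dimension $d$.

This covers linear classifiers (affine halfspaces) in $\mathbb R^d$. More generally, it covers classifiers on $\mathbb R^d$ defined by a bounded number of polynomial inequalities of bounded degree. For $d=1$, these classes satisfy Definition 2.2 by matching consecutive points.

We write $a\lesssim b$ for $a=O(b)$, and $\ln_+x=\max(\ln x,0)$. Implied constants depend only on $d$, $A$ and the VC dimension.

| Symbol | Definition | Symbol | Definition |
|---|---|---|---|
| $J$ | Number of contributors | $\varphi_i$ | Shapley value of point $i$ |
| $w$ | Points per contributor | $\phi_i(p)$ | Average gain in layer $p$ |
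| $s$ | Points submitted per contributor | $C_p$ | Random coalition at rate $p$ |
| $e(C)$ | Fewest errors on $C$ | $\sigma$ | $\sqrt{np(1-p)}$ |

*Table 2: Notation.*

## 3 Algorithms and analysis

By (1), each doubling of the coalition size can contribute about equally to a Shapley value. Large coalitions therefore matter as much as small ones. A core set will determine the layers up to some rate $p_1$, and the remaining layers will cost $\frac12\ln(1/p_1)$. The task is to find the largest possible $p_1$.

### 3.1 Marginal gains from approximate minimizers

The quantity $\Delta_i(C)$ depends on exact ties between error counts, which a small core set cannot reproduce. Fortunately, its average over a layer is insensitive to ties.

**Lemma 3.1.** Let $0<p<1$. Let $g\in\mathcal H$ be a random classifier, jointly distributed with $C_p$, such that $\mathbb E[e_{C_p}(g)-e(C_p)]\le\xi$. Then
$$\sum_{i\in N}\left|\phi_i(p)-\frac{L(N)-\mathbb E\,\ell_g(z_i)}{np}\right|\lesssim\frac1p\min\left\{1,\sqrt{\frac{\xi+1}{\sigma}}\right\}.$$

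So it suffices to minimize the number of errors up to $o(\sigma)$. The proof slightly changes the sampling rate of a subset of the points. The expected optimum responds smoothly, and $g$ remains a feasible competitor. Comparing the two responses gives the bound.

### 3.2 Halving Shapley Algorithm

Each contributor submits a random sample, which serves the low layers. It also submits a weighted set obtained by repeated halving, a standard method for approximate range counting [1, 15]. From the weighted sets we simulate coalitions that are much larger than the number of submitted points. Put
$$\lambda=\frac{w\ln s}{s^{1+1/d}},\qquad \rho=\frac{s}{2w},\qquad p_0=\frac{\rho}{\sqrt s},\qquad p_1=\min\{1,1/\lambda\}.$$

**Algorithm 1: Halving Shapley Algorithm**

*Each contributor:*

1. Submit each point with its index, independently with probability $\rho$.
2. Give all $w$ points weight one. While $u>s/2$ weighted points remain:
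   - Form $\lfloor u/2\rfloor$ disjoint pairs so that each $\ell_h$ differs on $O(u^{1-1/d})$ pairs. To do this, apply Definition 2.2 within each label, and pair the leftovers if there are two.
   - In each pair independently, keep one point with probability proportional to its weight. Give it the total weight of the pair.
3. Submit the surviving points with their weights.

*To answer a query $(i,z_i)$:*

4. Let $S$ be the union of the samples from Step 1. Let $\tilde D$ consist of all survivors, repeated according to weight, and let $\tilde L$ be its minimum empirical risk.
5. Let $g_p$ be an empirical risk minimizer on a rate-$p$ sample of $\tilde D$, with ties broken by a fixed rule.
6. Return $\hat\varphi_i=\int_0^1\hat\phi_i(p)\,dp$, where
$$\hat\phi_i(p)=\begin{cases}\mathbb E\,v_i(C)\ \text{ for a rate-}(p/\rho)\text{ sample }C\text{ of }S\setminus\{i\},& p\le p_0,\\ \big(\tilde L-\mathbb E\,\ell_{g_p}(z_i)\big)/(np),& p_0<p\le p_1,\\ \big(\tilde L-\tfrac12\big)/(np),& p>p_1.\end{cases}$$
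The expectations are taken with the submissions fixed.

**Theorem 3.2.** Let $\mathcal H$ have crossing dimension $d$, and let $\ln^2w\le s\le w$. For every $J\ge1$, Algorithm 1 is a scheme of size $s$ with error at most
$$\tfrac12\ln_+\lambda+O\!\left(\min\{\lambda,1\}^{1/4}+s^{-1/(24d)}\right).$$

Halving changes the error count of any classifier by about $\sqrt{n\lambda}$ at most. In layer $p$, this becomes $p\sqrt{n\lambda}$. The proof shows that Lemma 3.1 tolerates this change up to $p\approx1/\lambda$.

### 3.3 A matching lower bound

**Theorem 3.3.** Let $\mathcal H$ be the linear classifiers in $\mathbb R^d$, where $d\ge1$. Let $J\ge2$ and $1\le s\le w$. Every scheme of size $s$ has error at least
$$\tfrac12\ln\frac{w}{s^{1+1/d}}-O(\ln\ln w).$$

In the proof, half of the contributors hold randomly labelled grid points. Their submissions leave the signed label count of some halfspace $h$ uncertain. The other contributors hold *anchor* points that make every classifier uncompetitive except for two, which behave like $h$ and $-h$. Almost all remaining points lie at one location, and their values depend on which of the two classifiers wins. An accurate valuation would therefore reveal the uncertain count.

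Theorems 3.2 and 3.3 together give the optimal error.

**Corollary 3.4.** For linear classifiers in $\mathbb R^d$, $J\ge2$ and $\ln^2w\le s\le w$, the optimal error is
$$\tfrac12\ln_+\frac{w}{s^{1+1/d}}\pm O(\ln\ln w).$$
It tends to zero if $s/(w\ln w)^{d/(d+1)}\to\infty$. Bounded error requires $s\ge w^{d/(d+1)}/\mathrm{polylog}(w)$, and even error $o(\ln w)$ requires $s\ge w^{d/(d+1)-o(1)}$.

### 3.4 Properties and other observations

**Sampled core sets.** In a *sampling scheme*, a set $S\subseteq N$ with $\mathbb E|S|\le Js$ is drawn independently of the data. Answers use only the query and $(j,z_j)_{j\in S}$. The saved coalitions of [21] have this form. Such schemes miss the gain in the exponent, even for very simple classes.

**Theorem 3.5.** Let $\mathcal H$ contain two different classifiers, and let $J\ge1$ and $\ln^2w\le s\le w$. Every sampling scheme has error at least $\frac12\ln(w/s)-O(\ln\ln w)$. Some sampling scheme of size $s$ satisfies $n\,\mathbb E|\hat\varphi_i-\varphi_i|\le\frac12\ln(w/s)+O(1)$ for every dataset and every $i$.

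**Guarantees for individual points.** Theorem 3.2 controls the total error. It therefore controls the error in the total value of any group of points. If every individual point must be accurate on the scale $1/n$, then sampling is already optimal.

**Theorem 3.6.** Consider linear classifiers in $\mathbb R^d$ with $d\ge2$, $J\ge2$ and $1\le s\le w$. For every scheme of size $s$, there are a dataset and a point $i$ with
$$n\,\mathbb E|\hat\varphi_i-\varphi_i|\ge\tfrac12\ln(w/s)-O(\ln\ln w).$$

**A single data holder.** The assumption $J\ge2$ in Theorem 3.3 is necessary. The difficulty comes from choosing points without knowing what the others hold.

**Observation 3.7.** For $J=1$, there is a scheme of size $O(\ln^7n)$ with error $o(1)$.

**Evaluation costs.** The integral in Step 6 can be estimated from $T$ coalitions by drawing $p$ with density proportional to $\min\{n,1/p\}$. By (1) and the binomial estimates in Appendix A, each importance-weighted draw has second moment $O(\ln^2n/n^2)$. This adds $O(\ln n/\sqrt T)$ to the total error. So polylogarithmically many coalition evaluations per query still suffice.

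## 4 Related Work

**Data valuation.** Shapley values of data were developed in [7, 12]. Sampling that favours small coalitions appears in [6, 21, 22], and our treatment of the low layers follows this idea. Tamine et al. [18] show that values under smooth utilities have order $\ln n/n$, and point out that errors should be judged on that scale. Kwon and Zou [13] use out-of-bag accuracy as a data value, which resembles the expression in Lemma 3.1. For threshold nearest neighbours, three counts per validation point determine the values [20]. Obstacles to private valuation are discussed in [5]. We know of no earlier lower bound on core set size for Shapley values, and no earlier proof that chosen core sets outperform samples for this task.

**Core sets and discrepancy.** Our model is a form of composable core sets [11]. Halving along matchings with few crossings is due to Matoušek, Welzl and Wernisch [15]. The cancellation of independent halving errors is used in [1]. Huang and Yi [10] derive communication upper and lower bounds for distributed $\varepsilon$-approximations from discrepancy, and the counting step of our lower bound is in the same spirit. Lemma D.2 is a version of Alexander's discrepancy bound [2].

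The exponent $d/(d+1)$ is the one that this literature gives for halfspace counting at accuracy $n^{-1/2}$. Our contribution is to show that this accuracy is both sufficient and necessary for valuation, and to determine the error when it is not reached.

**Stability of ERM.** Caponnetto and Rakhlin [3] proved that $o(n^{-1/2})$-approximate empirical minimizers over a Donsker class become close to one another. Lemma 3.1 reflects the same phenomenon. It is a quantitative statement about marginal gains on an arbitrary fixed dataset.

## 5 Conclusion

For ERM with linear classifiers, a contributor with $w$ points must submit about $w^{d/(d+1)}$ of them in the worst case, and this many suffice. Our bounds leave a polylogarithmic factor in this size undetermined. They are asymptotic with $d$ fixed, and they concern the training loss utility. The corresponding questions for validation loss and for regularized convex learners are not addressed here.

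**Social impact.** A small core set limits how many records are disclosed, but it does not protect those records. Algorithm 1 is not differentially private. Also, by Theorem 3.6, a valuation with small total error may still misprice particular individuals.

## Appendix A: Basic estimates

Let $\mathcal F$ be one of the following classes, indexed by $h\in\mathcal H$:
$$\{\ell_h(z)\},\qquad\{\ell_h(z)-\ell_h(z')\},\qquad\{|\ell_h(z)-\ell_h(z')|\}.$$

**Lemma A.1.** Fix arguments $t_1,\dots,t_M$, and suppose each $f\in\mathcal F$ is nonzero on at most $X\le M$ of them. For independent mean-zero variables $\zeta_j$, let $Q=\mathbb E\sup_f|\sum_j\zeta_jf(t_j)|$.

(a) If $|\zeta_j|\le1$, then $Q\lesssim\sqrt{X\ln(eM/X)}$.

(b) If each $\zeta_j+p$ is Bernoulli$(p)$ and $M\le n$, then $Q\lesssim\sigma$ and $Q\lesssim\sigma(X/n+1/\sigma)^{1/3}$.

*Proof.* Since the VC dimension is bounded, the vectors $(f(t_j))_j$ have Euclidean covering number $(e\sqrt M/r)^{O(1)}$ at radius $r\le\sqrt M$ [8]. They have norm at most $\sqrt X$. Dudley's inequality for subgaussian processes [19, Corollary 2.2.8] gives
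$$Q\lesssim\int_0^{\sqrt X}\sqrt{\ln(e\sqrt M/r)}\,dr,$$
which proves (a).

For (b), subtract an independent copy of each $\zeta_j$. This can only increase $Q$. The differences are independent uniform signs on a random set $T$, which contains each index with probability $2p(1-p)$. Applying (a) conditionally on $T$ gives $Q\lesssim\mathbb E\sqrt{|T|}\lesssim\sigma$.

Let $X_T=\sup_f\sum_{j\in T}|f(t_j)|$. The bound just proved, applied to the functions $|f|$ at rate $2p(1-p)$, gives $\mathbb EX_T\lesssim\sigma^2X/n+\sigma$. By (a) and Hölder's inequality,
$$Q\lesssim\mathbb E\big[X_T^{1/3}|T|^{1/6}\big]\lesssim(\sigma^2X/n+\sigma)^{1/3}\sigma^{1/3}.\qquad\square$$

In particular, for every $U\subseteq N$,
$$\mathbb E\sup_h|e_{C_p\cap U}(h)-p\,e_U(h)|\lesssim\sigma.\tag{2}$$

For $K\sim\mathrm{Bin}(n-1,p)$ we have
$$\mathbb E\frac1{K+1}\le\frac1{np},\qquad \mathbb E\frac1{(K+1)^2}\le\frac2{(np)^2},\qquad \mathbb E\left|\frac{np}{K+1}-1\right|\lesssim\frac1{\sqrt{np}},\tag{3}$$
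where the last bound assumes $np\ge\frac12$. The first two follow by summing the binomial series, using $(K+1)^{-2}\le2/((K+1)(K+2))$. The third follows from the second by Cauchy–Schwarz, since $\mathbb E(K+1-np)^2\le np+1$.

**Lemma A.2.** If $np\ge1$, then $\mathbb E|L(C_p)-L(N)|\lesssim(np)^{-1/2}$, and for every $i$,
$$np\,\phi_i(p)=L(N)-\mathbb E\Delta_i(C_p)+O\big((np)^{-1/2}\big).$$

*Proof.* For any $C$,
$$np\,(L(C)-L(N))=(np-|C|)L(C)+e(C)-p\,e(N).$$
For $C=C_p$ or $C=C_p\setminus\{i\}$, the right side has expected absolute value $O(\sigma+1)$ by (2). This proves the first claim. Combining it with (1) and (3) proves the second. $\square$

## Appendix B: Proof of Lemma 3.1

By (1) and (3), $|np\,\phi_i(p)|\le1$, so the left side is at most $2/p$. We may therefore assume $\xi+1\le\sigma$. Then $np\ge\sigma^2\ge1$.

Write $C=C_p$, $\bar\Delta_i=\mathbb E\Delta_i(C)$ and $\bar\ell_i=\mathbb E\ell_g(z_i)$. By Lemma A.2, it suffices to show that
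$$\Big|\sum_{i\in U}(\bar\Delta_i-\bar\ell_i)\Big|\lesssim n\sqrt{(\xi+1)/\sigma}\quad\text{for every }U\subseteq N.\tag{4}$$
Indeed, we can apply (4) separately to the positive and the negative terms.

For $|t|\le p(1-p)/2$, form $C^t$ from $C$ using fresh randomness. If $t\geq0$, add each element of $U\setminus C$ with probability $t/(1-p)$. If $t<0$, delete each element of $U\cap C$ with probability $|t|/p$. Then $C^t$ includes indices independently, with probability $q=p+t$ inside $U$ and $p$ outside. Also, $q(1-q)\ge p(1-p)/2$.

Let $F(t)=\mathbb E\,e(C^t)$. Differentiating the product measure gives
$$F'(t)=\sum_{i\in U}\mathbb E\Delta_i(C^t),\qquad F''(t)=\sum_{i\in U}\frac{\mathrm{Cov}\big(\Delta_i(C^t),|C^t\cap U|\big)}{q(1-q)}.$$
Each covariance has absolute value at most $\frac12\sqrt{nq(1-q)}$. Hence $|F''|\le n^2/\sigma$, and
$$F(t)\ge F(0)+t\sum_{i\in U}\bar\Delta_i-\frac{t^2n^2}{2\sigma}.$$

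On the other hand, $e(C^t)\le e_{C^t}(g)$. Given $C$ and $g$, the mean of $e_{C^t}(g)-e_C(g)$ is $\frac t{1-p}e_{U\setminus C}(g)$ for $t\geq 0$, and $\frac tp e_{U\cap C}(g)$ for $t<0$. Since (2) is uniform over $h$, it applies to $g$. Therefore
$$F(t)\le F(0)+\xi+t\sum_{i\in U}\bar\ell_i+O(|t|n/\sigma).$$

Combining the two bounds,
$$t\sum_{i\in U}(\bar\Delta_i-\bar\ell_i)\le\xi+\frac{t^2n^2}{2\sigma}+O(|t|n/\sigma).$$
Take $t=\pm\sqrt{(\xi+1)\sigma}/(2n)$. This is allowed because $|t|\le\sigma/(2n)\le\sigma^2/(2n)=p(1-p)/2$. Dividing by $|t|$ gives (4). $\square$

## Appendix C: Proof of Theorem 3.2

Each contributor submits $s/2$ sampled points in expectation and at most $s/2$ survivors. The parameters satisfy $np_0\ge\sqrt s/2\ge1$ and $p_0\le p_1\le2s^{3/2}p_0$.

**The effect of halving.** Let $\tilde z_i$ be the survivor that inherits the weight of $z_i$, so that $\tilde D=(\tilde z_i)_{i\in N}$ as a multiset. Put
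$$f_h(i)=\ell_h(z_i)-\ell_h(\tilde z_i),\qquad \delta=\sup_h\Big|\sum_if_h(i)\Big|.$$
We claim that
$$\sup_h\sum_i|f_h(i)|\lesssim ns^{-1/d}\ \text{ always},\qquad\mathbb E\delta\lesssim\sqrt{n\lambda}.\tag{5}$$

In round $j=0,1,\dots$, each contributor starts with $u=\lceil w/2^j\rceil>s/2$ points, each of weight at most $2^j\le2w/u$. Across all contributors there are at most $Ju$ pairs, and each $\ell_h$ differs on $O(Ju^{1-1/d})$ of them. So the round changes the loss of the representative of $O(nu^{-1/d})$ indices.

A pair $z,z'$ with weights $c,c'$ changes the weighted error count by $\zeta\,(\ell_h(z)-\ell_h(z'))$. Here $\zeta=c'$ with probability $c/(c+c')$, and $\zeta=-c$ otherwise. Given the earlier rounds, these variables are independent with mean zero. By Lemma A.1(a), the largest change over $h$ in this round has expectation
$$\lesssim\frac wu\sqrt{Ju^{1-1/d}\ln(eu)}=\sqrt{\frac{nw\ln(eu)}{u^{1+1/d}}}.$$
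Both bounds sum over the rounds to a constant multiple of their values at $u=s/2$. This proves (5). It also gives
$$\mathbb E|\tilde L-L(N)|\le\mathbb E\delta/n\lesssim s^{-1/2}.\tag{6}$$

**Low layers.** For $p\le\rho$, a rate-$(p/\rho)$ sample $C$ of $S\setminus\{i\}$ has the law of $C_p\setminus\{i\}$. So $\mathbb E[v_i(C)\mid S]$ is an unbiased estimate of $\phi_i(p)$.

Expand $v_i(C)$ in the orthonormal basis $\prod_{j\in T}(\mathbf 1_{j\in C}-p)/\sqrt{p(1-p)}$, for $T\subseteq N\setminus\{i\}$. Conditioning on $S$ maps each basis function to $\gamma^{|T|}$ times the corresponding basis function for $S$, where
$$\gamma^2=\frac{p(1-\rho)}{\rho(1-p)}\le\frac p\rho.$$
By (1) and (3), the variance of the estimate is at most $(p/\rho)\cdot2/(np)^2$. Thus for any $p'\le\rho$,
$$\int_0^{p'}\mathbb E\big|\mathbb E[v_i(C)\mid S]-\phi_i(p)\big|\,dp\le\frac{2\sqrt2}{n}\sqrt{p'/\rho}.\tag{7}$$
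With $p'=p_0$, the low layers contribute $O(s^{-1/4})$ to the total error.

**Middle layers.** Fix the outcome of the halving. Realize $g_p$ as the minimizer on the multiset $(\tilde z_i)_{i\in C_p}$. Then
$$e_{C_p}(g_p)-e(C_p)\le2\sup_h\Big|\sum_{i\in C_p}f_h(i)\Big|.$$
By (5) and Lemma A.1(b), Lemma 3.1 applies with
$$\xi\lesssim p\delta+\sigma(s^{-1/d}+1/\sigma)^{1/3}.$$
Average over the halving, using Jensen's inequality, (5) and (6). This gives
$$\mathbb E\sum_i|\hat\phi_i(p)-\phi_i(p)|\lesssim\frac1p\left[\Big(\frac{\lambda p}{1-p}\Big)^{1/4}+s^{-1/(6d)}+\big(np(1-p)\big)^{-1/12}\right].$$
Over $(p_0,p_1]$, the three terms integrate to $O((\lambda p_1)^{1/4})$, $O(s^{-1/(6d)}\ln s)$ and $O((np_0)^{-1/12})$. Their sum is $O(\min\{\lambda,1\}^{1/4}+s^{-1/(24d)})$.

**High layers.** These occur only when $\lambda>1$. Use Lemma A.2, (6) and $|\mathbb E\Delta_i-\frac12|\le\frac12$. The total error of these layers is at most
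$$\int_{1/\lambda}^1\left[\tfrac12+O(s^{-1/2})+O\big((np)^{-1/2}\big)\right]\frac{dp}p=\tfrac12\ln\lambda+O(1),$$
because $\lambda\le w$ and $s\ge\ln^2w$. Adding the three ranges proves the theorem. $\square$

## Appendix D: Proof of Theorem 3.3

### D.1 Three lemmas

The first lemma converts a gap between two competing classifiers into a gap between Shapley values.

**Lemma D.1.** Suppose $z_i=(x_0,+1)$ and $z_{i'}=(x_0,-1)$. Let $h^+,h^-\in\mathcal H$ satisfy $h^\pm(x_0)=\pm1$, and let $\sqrt n\le\Gamma\le\Gamma'\le n$. Assume that:

- $e_N(h^-)\ge e_N(h^+)+\Gamma$;
- $e_N(h)\ge e_N(h^+)+\Gamma'$ for every $h$ that coincides on the data with neither $h^+$ nor $h^-$.

Then
$$(n-1)(\varphi_i-\varphi_{i'})\ge\ln(\Gamma^2/n)-2\ln(n/\Gamma')-O(1).$$

*Proof.* Let $N'=N\setminus\{i,i'\}$ and $C=C_p\cap N'$. Define $\theta(C)=\pm1$ if all minimizers on $C$ give $x_0$ the label $\pm1$, and $\theta(C)=0$ if they disagree. By (1),
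$$\phi_i(p)-\phi_{i'}(p)=\mathbb E\big[v(C\cup\{i\})-v(C\cup\{i'\})\big]=\mathbb E\frac{\theta(C)}{|C|+1}.$$
Applying (3) with $n-1$ in place of $n$ gives
$$(n-1)(\varphi_i-\varphi_{i'})=\int_{1/n}^1\mathbb E\theta\,\frac{dp}p+O(1).$$

Removing $i$ and $i'$ lowers every error count by one, so the assumed gaps also hold on $N'$. Let $W=\sup_h|e_C(h)-p\,e_{N'}(h)|$. By (2), $\mathbb EW\lesssim\sqrt{np}$. We consider three ranges of $p$.

*Range $p\ge n/\Gamma^2$.* If $2W<p\Gamma$, then $\theta=1$. By Markov's inequality, $\mathbb E\theta\ge1-O(\sqrt{n/p}/\Gamma)$. This range contributes at least $\ln(\Gamma^2/n)-O(1)$.

*Range $n/\Gamma'^2\le p<n/\Gamma^2$.* If $2W<p\Gamma'$, then $\theta=\mathrm{sgn}(e_C(h^-)-e_C(h^+))$. The argument of the sign is a difference of two independent binomials with the same success probability, and the first has more trials. Its sign therefore has nonnegative mean. Hence $\mathbb E\theta\ge-O(\sqrt{n/p}/\Gamma')$, and this range contributes at least $-O(1)$.

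*Range $1/n\le p<n/\Gamma'^2$.* Here $\theta\ge-1$ gives a contribution of at least $-2\ln(n/\Gamma')$. $\square$

**Lemma D.2 (after Alexander [2]).** Let $G=\{1,\dots,m\}^d$. There is a random linear classifier $h$, with $h(0)=1$ and boundary avoiding $G\cup\{0\}$, such that every $r\in\mathbb R^G$ with $\sum_xr_x=0$ satisfies
$$\mathbb E_h\Big(\sum_xr_xh(x)\Big)^2\gtrsim\frac{\|r\|_2^2}m.$$

*Proof.* Choose a uniform unit normal and a uniform offset in $[-m\sqrt d,m\sqrt d]$. Orient the classifier so that $h(0)=1$. Two grid points $x,x'$ are separated with probability $c_d\|x-x'\|/m$, for some $c_d>0$. Use $\sum_x r_x=0$ and the identity $\sqrt\pi\|x\|=\int_0^\infty(1-e^{-\|x\|^2/t^2})\,dt$. The expectation then equals
$$-\frac{2c_d}m\sum_{x,x'}r_xr_{x'}\|x-x'\|=\frac{2c_d}{m\sqrt\pi}\int_0^\infty\sum_{x,x'}r_xr_{x'}e^{-\|x-x'\|^2/t^2}\,dt.$$
The Gaussian kernel is positive semidefinite, so the integrand is nonnegative. For $t$ below a constant depending on $d$, we have $\sum_{x\in\mathbb Z^d\setminus\{0\}}e^{-\|x\|^2/t^2}\le\frac12$. For such $t$, the integrand is at least $\|r\|_2^2/2$. $\square$

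**Lemma D.3.** Let $\chi$ be uniform on $\{\pm1\}^\nu$, and let $\omega$ be independent of $\chi$. If $V$ has entropy at most $\nu/4$ nats, then $\mathbb E\|\chi-\mathbb E[\chi\mid V,\omega]\|_2^2\ge\nu/2$.

*Proof.* By Pinsker's inequality and the independence of the coordinates,
$$\sum_x\mathbb E\big(\mathbb E[\chi(x)\mid V,\omega]\big)^2\le2\sum_xI(\chi(x);V,\omega)\le2I(\chi;V\mid\omega)\le\nu/2.\qquad\square$$

### D.2 The datasets

We may assume that $w$ exceeds any fixed constant depending on $d$. Put
$$m=\lceil(s\ln^6w)^{1/d}\rceil,\qquad \nu=m^d,\qquad b=\Big\lfloor\frac w{\nu\ln^2w}\Big\rfloor,\qquad a=\Big\lfloor\frac n{\ln w}\Big\rfloor,$$
$$\tau=\sqrt{\frac{J\nu}{m\ln w}},\qquad K=\lceil\sqrt m\ln^{3/2}w\rceil+1,\qquad\Gamma=\frac{b\tau}2.$$
Here $\nu=\Theta(s\ln^6w)$. If $b=0$, then $s\gtrsim w/\ln^8w$ and the theorem is trivial. Otherwise $\Gamma^2/n=\Theta\big(w/(\nu^{1+1/d}\ln^5w)\big)$, so
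$$\ln\frac{\Gamma^2}n=\ln\frac w{s^{1+1/d}}-O(\ln\ln w).\tag{8}$$
We may thus also assume $\Gamma\ge\sqrt n$. Note that $bK\tau\lesssim n/\ln^4w$.

**Anchors.** Fix a classifier $h$ with $h(0)=1$, unit normal $\mathbf u$, and boundary avoiding $G\cup\{0\}$. Take two distinct hyperplanes $\Pi^+,\Pi^-$ parallel to this boundary and close enough to split $G\cup\{0\}$ in the same way. Let $h^\pm$ be the classifier with boundary $\Pi^\pm$ that equals $\pm h$ on $G\cup\{0\}$.

Put $q=2d-1$. On each hyperplane choose $q$ *centres*, any $d$ of which are affinely independent. Replace each centre $c\in\Pi^\pm$ by the pair of *anchors* $c+\eta\mathbf u$ and $c-\eta\mathbf u$, labelled by $h^\pm$. The two anchors of a pair have opposite labels.

We claim the following for sufficiently small $\eta>0$. Any linear classifier that labels at least $q$ pairs entirely correctly coincides with $h^+$ or $h^-$ on $G$, the origin and all anchors.

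Otherwise, take counterexamples with $\eta\to0$. Pass to a subsequence along which the correct pairs are fixed and the oriented boundaries converge. The limit hyperplane contains at least $q$ centres. Any hyperplane other than $\Pi^\pm$ contains at most $2(d-1)<q$ centres, so the limit is $\Pi^+$ or $\Pi^-$. The correct pairs are then exactly the $q$ pairs on that hyperplane, and they fix its orientation. All other points under consideration stay a positive distance from it. So the classifiers eventually coincide with $h^+$ or $h^-$, a contradiction.

Fix such an $\eta$, smaller than the distance between $\Pi^+$ and $\Pi^-$. Each of $h^+$ and $h^-$ misclassifies exactly $q$ anchors. Every classifier that coincides with neither misclassifies at least $q+1$.

**Allocation of points.** Call the first $J_0=\lfloor J/2\rfloor$ contributors *hidden*. Given $\chi_1,\dots,\chi_{J_0}\in\{\pm1\}^G$ and an integer $k$ with $|k|\le K$, define the dataset $D(\chi,h,k)$ as follows.

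- Hidden contributor $j$ holds $b$ copies of $(x,\chi_j(x))$ for each $x\in G$. Its other points lie at the origin, with alternating labels. Its data does not depend on $(h,k)$.
- The remaining contributors together hold $a$ copies of each anchor. Their other points lie at the origin. These are labelled so that, over the whole dataset, the number of negatives minus the number of positives at the origin is within $1$ of $bk\tau$. Their data does not depend on $\chi$.

This is feasible because the remaining contributors have at least $n/2-4qa\ge n/4$ points at the origin, while $bK\tau+J_0=o(n)$.

Let $\Sigma=\sum_j\sum_{x\in G}\chi_j(x)h(x)$. The anchors contribute equally to the error counts of $h^+$ and $h^-$, so
$$\big|e_N(h^-)-e_N(h^+)-b(\Sigma-k\tau)\big|\le1.$$
Away from the anchors, the error counts of any two classifiers differ by at most $J_0\nu b+bK\tau+1\le a/2$. So a classifier that coincides with neither $h^+$ nor $h^-$ makes at least $a/2$ more errors than each of them. If $\Sigma\ge(k+1)\tau$, then Lemma D.1 applies with $\Gamma'=a/2$. If $\Sigma\le(k-1)\tau$, it applies with the two labels exchanged.

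Choose a set $P$ of $n(1-O(1/\ln w))$ points at the origin, with equally many of each label. This choice need not depend on $\chi$. Let $Z=\sum_{i\in P}y_i\varphi_i$. Identical points have equal Shapley values, so Lemma D.1 gives
$$Z\ge B\ \text{ if }\Sigma\ge(k+1)\tau,\qquad Z\le-B\ \text{ if }\Sigma\le(k-1)\tau,\tag{9}$$
for some $B=\frac12\ln(\Gamma^2/n)-O(\ln\ln w)\le\ln w$ that is independent of $\chi$, $h$ and $k$.

Suppose a scheme has error at most $B-1$. By (8), it suffices to derive a contradiction.

### D.3 An accurate scheme reveals the counts

Draw the $\chi_j$ independently and uniformly. Run the hidden contributors' procedures $R=\lceil\ln^4w\rceil$ times on the same data, with independent randomness. Let $\omega$ be the shared randomness of all the runs. Let $V_j$ consist of the $R$ submissions of contributor $j$ together with the number $\sum_x\chi_j(x)$. An observer sees $\omega$ and $V=(V_j)_j$.

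Fix $h$. For each $k$ and each run, the observer simulates the remaining contributors in $D(\chi,h,k)$. It computes $\sum_{i\in P}y_i\hat\varphi_i$ and clips the result to $[-B,B]$. Let $Y_k$ be the average over the runs.

Clipping is a contraction. So, given $\chi$, the mean of $Y_k$ is at least $1$ in the first case of (9) and at most $-1$ in the second. In either case, Hoeffding's inequality shows that $Y_k$ fails to have the corresponding strict sign with probability at most
$$e^{-R/(2B^2)}\le e^{-(\ln w)^2/2}.$$
Also, $(K-1)\tau\ge\sqrt{J\nu}\ln w$. Hence $|\Sigma|\le(K-1)\tau$ except with probability $2e^{-(\ln w)^2/2}$.

Let $\hat k$ be the largest $k$ with $Y_k>0$, or $-K$ if there is none. If none of the failures above occurs, then $Y_{-K}>0>Y_K$ and
$$(\hat k-1)\tau<\Sigma<(\hat k+2)\tau.$$
The total failure probability is at most $(2K+3)e^{-(\ln w)^2/2}$. Moreover, $K\le w$ and $\mathbb E\Sigma^4\le3(K\tau)^4$. Bounding the contribution of the failures by Cauchy–Schwarz, we get, for large $w$,
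$$\mathbb E(\hat k\tau-\Sigma)^2\le5\tau^2.\tag{10}$$
This holds for every admissible $h$.

### D.4 The submissions cannot reveal the counts

A hidden contributor's submission is a list of expected length at most $s$ over an alphabet of size $w^{O(1)}$. Its entropy is $O(s\ln w)$. So $V_j$ has entropy $O(s\ln^5w)\le\nu/4$.

Given $\omega$, the pairs $(\chi_j,V_j)$ are independent. Thus, given $(V,\omega)$, the residuals
$$r_j=\chi_j-\mathbb E[\chi_j\mid V,\omega]=\chi_j-\mathbb E[\chi_j\mid V_j,\omega]$$
are independent with mean zero. The coordinates of each $r_j$ sum to zero, because $V_j$ includes $\sum_x\chi_j(x)$. By Lemma D.3, the vector $r=\sum_jr_j$ satisfies $\mathbb E\|r\|_2^2\ge J_0\nu/2$.

By Lemma D.2 and averaging, some fixed $h$ satisfies
$$\mathbb E\big(\Sigma-\mathbb E[\Sigma\mid V,\omega]\big)^2=\mathbb E\Big(\sum_xr(x)h(x)\Big)^2\gtrsim\frac{J\nu}m=\tau^2\ln w.$$
No estimate based on $(V,\omega)$ and independent randomness has smaller mean squared error than the conditional mean. For large $w$, this contradicts (10). $\square$

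## Appendix E: Proof of Theorem 3.5

**Upper bound.** Submit only the sample $S$ from Step 1. Use the low-layer estimate for all $p\le\rho$, and use $(L(S)-\frac12)/(np)$ for $p>\rho$. By (7), the first range costs $O(1/n)$ per point. By Lemma A.2, the second costs at most
$$\frac1n\left[\Big(\tfrac12+O(s^{-1/2})\Big)\ln\frac1\rho+O(1)\right].$$
Since $s\ge\ln^2w$, the claim follows.

**Lower bound.** Place all points at a location where two classifiers disagree. Draw a uniform sign $\varsigma$. Then draw independent labels with mean $\varsigma\mu$, where $\mu=1/(\sqrt{Js}\ln w)$. Put $\Gamma=n\mu/2$, so that $\Gamma^2/n=w/(4s\ln^2w)$. We may assume that this ratio and $w$ are large.

By Chebyshev's inequality, $\varsigma\sum_iy_i\in[\Gamma,3\Gamma]$ except with probability $n/\Gamma^2$. On this event, Lemma D.1 applies with $\Gamma'=n$, after exchanging labels if $\varsigma=-1$. Let $n_\pm\ge n(\frac12-\mu)$ be the label counts, and let $\varphi_\pm$ be the two Shapley values. The values sum to $v(N)\in[-1,0]$, so
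$$n\varphi_\pm=v(N)\pm n_\mp(\varphi_+-\varphi_-).$$
Thus on this event $\varsigma y_i\varphi_i\ge B/n$ for every $i$, where $B=\frac12\ln(\Gamma^2/n)-O(1)$.

The answer to a query depends on at most $|S|+1$ labels. By Pinsker's inequality, the laws of the available information under $\varsigma=\pm1$ are within total variation distance $O(\mu\sqrt{Js+1})=O(1/\ln w)$. Let $\bar\varphi_i$ be $\hat\varphi_i$ clipped to $[-B/n,B/n]$. Then $\mathbb E[\varsigma y_i\bar\varphi_i]\lesssim B/(n\ln w)$. On the event above, $|\hat\varphi_i-\varphi_i|\ge B/n-\varsigma y_i\bar\varphi_i$. Summing over $i$, the error is at least
$$B\big(1-O(1/\ln w)-2n/\Gamma^2\big)=B-O(1).\qquad\square$$

## Appendix F: Proof of Theorem 3.6

Let $\nu=\lceil s\ln^6w\rceil$ and $b=\lfloor w/\nu\rfloor$. We may assume that $b$ is large. Take distinct sites $x_1,\dots,x_\nu$ on a unit circle centred at the origin, and draw $\chi\in\{\pm1\}^\nu$ uniformly.

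The first contributor holds $b$ copies of $(x_j,-1)$ for each $j$ with $\chi(j)=1$. The second holds the query point $z_i=(x_t,+1)$ for some $t$. All other points are $(0,-1)$.

For $i\notin C$ we have $e(C)=0$. A halfspace separates $x_t$ from the origin and the other sites, so $\Delta_i(C)=1$ exactly when $C$ contains a copy of $(x_t,-1)$. Thus $\varphi_i=0$ if $\chi(t)=-1$. If $\chi(t)=1$, then
$$-n\varphi_i\ge\sum_{k=0}^{n-1}\frac{1-e^{-kb/n}}{k+1}\ge2B,\qquad\text{where }B=\tfrac12\ln b-O(1).$$

Suppose that $n\,\mathbb E|\hat\varphi_i-\varphi_i|\le B-1$ on all these datasets. Clip $-n\hat\varphi_i-B$ to $[-B,B]$. The result has mean at least $1$ when $\chi(t)=1$, and at most $-1$ otherwise.

As in Appendix D.3, an observer with $\lceil\ln^4w\rceil$ independent submissions of the first contributor recovers each $\chi(t)$ with probability $1-o(1)$. These submissions have entropy $O(s\ln^5w)\le\nu/4$, which contradicts Lemma D.3. $\square$

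## Appendix G: Proof of Observation 3.7

Submit a sample at rate $\rho=\ln^2n/n$, and use the low-layer estimate up to $p'=\ln n/n$. By (7), this costs $o(1)$.

For $p>p'$, apply Lemma 3.1 to an exact minimizer $h_p$ on $C_p$. Up to total error $O((np')^{-1/4})=o(1)$, the remaining part of $\varphi_i$ equals
$$\frac{\ln(1/p')}n\big(L(N)-\mathbb E\,\ell_{h_p}(z_i)\big),$$
where $p$ now has density proportional to $1/p$ on $(p',1)$.

Put $\eta=\ln^{-2}n$. The holder draws $\lceil\eta^{-2}\rceil$ independent copies of $h_p$. Their average loss at each point has standard deviation at most $\eta$.

By the $\varepsilon$-net theorem [9], there are $O(\eta^{-1}\ln(1/\eta))$ data points such that any two classifiers that agree on them disagree on at most $\eta n$ data points. For each drawn classifier, the holder submits these points, tagged with the number of the draw and the classifier's predictions. One more tag records $e(N)$.

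Queries are answered using any classifiers consistent with the tags. The additional error is $O(\eta\ln n)=o(1)$, and the size is $O(\eta^{-3}\ln(1/\eta))=O(\ln^7n)$. $\square$
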